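# Attention Sinks Are Necessary Below $L^{1/3}$ Heads: Tight Bounds for a Trigger-Conditional Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head that averages its context on a trigger token, and outputs zero elsewhere, must form an attention sink (Ran-Milo, 2026). Several heads can cancel one another, so the argument does not carry over to a full layer. We determine how far it can be extended. At context length $L$ and fixed small error, **$\Theta(L^{1/3})$ heads are necessary and sufficient** for one layer to solve the task without a sink.

Below this threshold, a layer with $H$ heads must favor `BOS` or the trigger over an ordinary token by a factor $\Omega(L/H^2)$, however large its weights are. On early positions of random inputs, some head puts almost all its mass on these two tokens. Above the threshold, we construct layers whose attention is arbitrarily close to uniform. The bounds on the number of heads match up to absolute constants, jointly in the context length, the error and the permitted sink strength. We also show that every sink-free layer needs value weights $\exp(\Omega(L^{1/3}))$, and that two residual layers need only $O(\log^4 L)$ heads.

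## 1 Introduction

Trained Transformers send much of their attention to a few positions that carry little content, most often the `BOS` token (Xiao et al., 2023). These *attention sinks* complicate streaming inference and quantization (Xiao et al., 2023; Bondarenko et al., 2023). They also let a head stay dormant until its trigger appears (Guo et al., 2024; Barbero et al., 2025).

Ran-Milo (2026) turned this last observation into a theorem. In his task, a model must output the mean of its context at a trigger token and zero everywhere else. A single softmax head with vanishing error has to place almost all its attention on `BOS` at every non-trigger position.

Does a layer with many heads still need a sink? Such a layer can output zero in a second way, by letting its heads cancel. Two heads already suffice to move the sink to a different row of the attention matrix. We ask how many heads are needed to remove it from every row.

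The answer depends on the context length $L$, although the task itself is no harder for one head with a sink when $L$ grows. On a long run of one repeated token, the output of a sink-free layer tends to a limit that does not depend on the query. To react to the trigger, the layer must delay this convergence until after position $L$. We show that, at fixed error, $H$ heads can delay it for about $H^3$ positions and no longer.

Our contributions are the following.

1. We prove that a layer with $H\lesssim L^{1/3}$ heads has a sink of strength $\Omega(L/H^2)$, already at error $1/4$ and with no assumption on its weights (Theorem 1). We also bound the mass of the sink on random inputs (Theorem 2).
2. For any number of heads, we prove that polynomially bounded value weights force a sink of strength $\Omega(L/\log^2L)$ (Theorem 3).
3. We give a matching construction (Theorem 4). This determines the number of heads needed to remove the sink up to an absolute constant (Corollary 1).
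4. We show that the lower bound does not extend to deep models: two residual layers need only polylogarithmically many heads (Theorem 5).

## 2 Existing Necessity Results Concern a Single Head

Both necessity theorems of Ran-Milo (2026) allow one head per layer and no residual connections. His evidence for multi-head residual models is experimental. Súkeník et al. (2026) extend the single-layer theorem to a broader class of switching tasks and give a quantitative version, again for one head.

These proofs use the fact that a single value map cannot both preserve the content and erase it. With several value maps this conflict disappears. Subtracting two softmax maps is even a deliberate feature of the Differential Transformer (Ye et al., 2024). A multi-head lower bound must therefore withstand cancellation between arbitrarily large weights. We know of no earlier published bound of this kind for attention sinks. Appendix G gives the sources of our techniques.

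## 3 Theory and Results

### 3.1 Notation and Setup

Throughout, $L\ge4$ is the sequence length and $n\ge5$ is the token dimension. We write $e_1,\dots,e_n$ for the standard basis and $\Pi=I-e_1e_1^\top$. Vector norms are Euclidean and matrix norms are operator norms.

### 3.2 Task Definition

We use the task of Ran-Milo (2026). An input $\mathbf x=(x^{(1)},\dots,x^{(L)})$ has a trigger position $j\in\{2,\dots,L\}$ and three kinds of tokens:

- The `BOS` token is $x^{(1)}=e_1$.
- The trigger $x^{(j)}$ has first three coordinates $(0,1,0)$.
- Every other token has first three coordinates $(0,0,1)$.

Coordinates $4,\dots,n$ of the non-`BOS` tokens are i.i.d. from a continuous distribution. We take its support to be bounded and write $\rho\ge1$ for the largest norm of a token. We call positions $1$ and $j$ *marked* and all others *ordinary*.

For $i\ge2$ let $\bar x^{(i)}=\frac1{i-1}\sum_{k=2}^ix^{(k)}$. The target is $y^{(j)}=\bar x^{(j)}$, and $y^{(i)}=0$ for $i\ne j$. The loss is
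$$\mathcal L(f)=\sup_{\mathbf x}\max_i\|f(\mathbf x)^{(i)}-y^{(i)}\|.$$
Here and below, inputs range over the support of the distribution.

### 3.3 Model Architecture

Head $h$ has a bilinear score $s_h$ and a combined value–output matrix $V_h$. A layer with $H$ heads computes
$$f(\mathbf x)^{(i)}=\sum_{h=1}^H\sum_{k\le i}\alpha^h_{i,k}V_hx^{(k)},\qquad 
\alpha^h_{i,k}=\frac{\exp s_h(x^{(i)},x^{(k)})}{\sum_{l\le i}\exp s_h(x^{(i)},x^{(l)})}.$$
We write $V=\sum_hV_h$ and $W=\sum_h\|V_h\|$.

In a *residual model*, tokens are padded with zeros to some stream width, and each layer adds its output to the stream. The output of the model is the total amount added to the first $n$ coordinates. With one layer, this is the same model as above.

### 3.4 Measuring Sinks

Two examples show what a multi-head necessity theorem can claim. In both, $V_h=c_h\Pi$ with $\sum_hc_h=0$, and every non-trigger row is uniform. The output in those rows is therefore zero. We describe the trigger row of a head by its unnormalized weights on (`BOS`, each ordinary token, the trigger). A weight $0$ stands for a limit of positive weights.

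- Take $(0,1,1)$ and $(T,1,1)$ with $c=(1,-1)$. The loss is at most $\rho L/T$, and the only sink is in the trigger row.
- Take $(0,1,1)$, $(1,1,T)$ and $(0,1,T+1)$ with $c=(1,-T-1,T)$. The loss is again at most $\rho L/T$. Now `BOS` is never favored, and the sink is the trigger token itself.

We must therefore look at every row and at both marked positions.

**Definition.** The *sink strength* $S(f,\mathbf x)$ is the least $S\ge1$ such that $\alpha^h_{i,l}\le S\,\alpha^h_{i,k}$ for all heads $h$, rows $i$, marked $l\le i$ and ordinary $k\le i$. A model is *$B$-flat* if $\alpha^h_{i,l}\le B\,\alpha^h_{i,k}$ for all inputs, layers, heads and $k,l\le i$.

Our lower bounds concern sink strength. Our constructions have the stronger property of flatness. In a $B$-flat model, every weight in row $i$ lies between $1/(Bi)$ and $B/i$.

### 3.5 Main Results

**Theorem 1 (Multi-Head Sink Necessity).** *Let $f$ be a layer with $H\le L-4$ heads and $\mathcal L(f)\le\eta$, and put $K=H+1$. For every input $\mathbf x$ with $j\ge3$, the strength $S=S(f,\mathbf x)$ satisfies*
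$$2\eta\,\cosh\left(\pi K\sqrt{\frac{K+2S}{L-2-K}}\right)\ge1 .$$
*In particular, if $\eta\le1/4$ and $14K^3\le L-2$, then $S\ge (L-2)/(28K^2)$.*

*Proof sketch (full proof in Appendix A).* Repeat an ordinary token $z$ a total of $m$ times, with or without a final trigger. Both errors are rational functions of $m$ with at most $K$ poles, all in $[-2S,0)$. They are small at $m=0,\dots,L-2$, but their limits at infinity differ by $z$. An explicit extrapolation formula bounds these limits. ∎

A large ratio between two weights need not mean that a sink holds much mass. The next theorem shows that on early positions it does.

**Theorem 2 (Sink Mass on Random Inputs).** *Let the content coordinates be uniform on $[-1,1]$. Let $f$ be a layer with $H$ heads and $\mathcal L(f)\le\eta$, where $\eta>0$, and put $K=H+1$. One of the two row types, trigger or non-trigger, has the following property.*

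*Fix the trigger position and a row $i\le L/(8K^3)$ of that type. With probability at least $1-48i\eta$, some head puts weight at least $1-4iK^2/L$ on the marked positions in row $i$.*

*Proof sketch (full proof in Appendix B).* Repeat the whole context together with a translated copy of it. If no head has a sink, translating the context by a vector $v$ changes the limiting output by $Vv$, for either type of query. The task requires a change of $0$ for one type and $v$ for the other. ∎

Additional heads help only if the weights are very large.

**Theorem 3 (Sink Necessity for Any Number of Heads).** *Let $f$ be a layer with $\mathcal L(f)\le1/4$, and put $K=\lceil\log_2(8\rho W+4\rho)\rceil$. For every input with $j\ge3$,*
$$L-2\le12K^2\big(K+6S(f,\mathbf x)\big).$$

For fixed $\rho$, polynomially bounded $W$ thus forces $S=\Omega(L/\log^2L)$, and bounded $S$ forces $W\ge\exp(\Omega(L^{1/3}))$.

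*Proof sketch (full proof in Appendix C).* The extrapolation formula of order $K$ is accurate to within $2^{-K}$ on each head separately. ∎

**Theorem 4 (Softmax Attention Without Sinks).** *Let $1<B\le L$ and let $1\le M<L$ be an integer. There is a $B$-flat layer with $2M+1$ heads and*
$$\mathcal L(f)\le17\rho\exp\left(-M\sqrt{\frac{M+B}{3L}}\right).$$
*If $B\ge2$, it can be chosen with $W\le L^{O(M)}$. There is also a $B$-flat layer with $L$ heads and zero loss.*

*Proof sketch (full proof in Appendix D).* The heads are uniform and cancel away from the trigger. At the trigger they give `BOS` different weights, which multiplies the mean by a rational function of the position. We make this function equal to $1$ at the first $M$ trigger positions. A Chebyshev polynomial keeps it close to $1$ at the others. ∎

**Corollary 1 (Heads Needed to Remove the Sink).** *Let $1<B\le L$ and $0<\eta\le1/(4\rho)$. Up to absolute constant factors, the least number of heads in a $B$-flat layer with loss at most $\eta$ is*
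$$\min\left\{L,\ \ \Big(L\log^2\tfrac1\eta\Big)^{1/3},\ \ \sqrt{L/B}\,\log\tfrac1\eta\right\}.$$

For fixed $\rho$ and $\eta$, the optimal sink strength therefore has two regimes. It decreases like $L/H^2$ until $H$ is of order $L^{1/3}$, where it is still of order $L^{1/3}$. A further constant factor in $H$ brings it arbitrarily close to $1$. Theorem 4 also shows that the bound on $\log W$ in Theorem 3 is tight up to a factor $O(\log L)$.

**Theorem 5 (Two Layers Need Exponentially Fewer Heads).** *For every $B>1$ and $0<\eta<1$ there is a $B$-flat two-layer residual model with loss at most $\eta$. It has $O(d^4)$ heads and stream width $2n+d$, where $d=O(\log(\rho L/\eta))$.*

*Proof sketch (full proof in Appendix E).* The first layer writes approximately $\log(1+1/k)$ at position $k$. The softmax denominators of the second layer add up these numbers and obtain $\log(j/2)$. The model can then form polynomials in the two variables $1/j$ and $\log(j/2)/j$. Such polynomials approximate the constant $1$ on $2\le j\le L$ with logarithmic degree and no constant term. ∎

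## 4 Conclusions and Practical Implications

Softmax normalization does not by itself make a sink unavoidable on this task, since a softmax layer can solve it with nearly uniform attention. It does make avoidance expensive. One layer needs order $L^{1/3}$ heads and weights exponential in $L^{1/3}$.

For a fixed number of heads and growing context, the sink therefore persists. This also applies to linear combinations of a fixed number of softmax maps, which can change where the sink appears. Evaluations of sink mitigation should accordingly inspect trigger rows and trigger tokens as well as the average attention on `BOS`.

## 5 Limitations

As in Ran-Milo (2026), the loss is worst-case and the model has no MLPs or positional encodings. Our lower bounds use all three features, and we do not claim them for average-case loss.

The constants in the exponents of Theorems 1 and 4 differ. For two layers we prove no lower bound and do not bound the weights. Our constructions rely on cancellation between large numbers. We report no experiments and do not suggest that training finds these solutions.

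## A Proof of Theorem 1

**Step 1: Repeating a block gives a rational function.** Fix a query $q$ and two nonempty lists of tokens $F$ and $X$. Let $p_h$ and $\mu_h$ be the averages of $F$ and of $X$ with weights proportional to $\exp s_h(q,\cdot)$. Let
$$b_h=\frac{\sum_{x\in F}\exp s_h(q,x)}{\sum_{x\in X}\exp s_h(q,x)}>0 .$$
When the keys consist of $F$ and $m\ge0$ copies of $X$, the output is
$$\sum_hV_h\frac{m\mu_h+b_hp_h}{m+b_h}=\sum_hV_h\mu_h+\sum_hV_h(p_h-\mu_h)\frac{b_h}{m+b_h}.\tag{1}$$

**Step 2: Two families of prefixes.** Put $z=x^{(2)}$, $t=x^{(j)}$ and $N=L-2$. The token $z$ is ordinary because $j\ge3$. Write $z^m$ for $m$ copies of $z$. For $0\le m\le N$, both $(e_1,z^m)$ and $(e_1,z^m,t)$ are prefixes of inputs in the support.

At the last position of $(e_1,z^m)$ the target is zero. By (1) with $F=(e_1)$ and $X=(z)$, the error is
$$r(m)=Vz+\sum_hV_h(e_1-z)\frac{b_h}{m+b_h}.\tag{2}$$
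This also holds for $m=0$, where the output is $Ve_1$. Scores depend only on the two tokens involved, so $b_h=\alpha^h_{2,1}/\alpha^h_{2,2}\le S$, with attention computed on $\mathbf x$.

At the last position of $(e_1,z^m,t)$ the target is $z+(t-z)/(m+1)$. By (1) with $F=(e_1,t)$ and $X=(z)$, the error is
$$r'(m)=Vz-z+\sum_hV_h(p_h-z)\frac{b_h'}{m+b_h'}-\frac{t-z}{m+1}.\tag{3}$$
Here $p_h$ is a convex combination of $e_1$ and $t$, and $b'_h=(\alpha^h_{j,1}+\alpha^h_{j,j})/\alpha^h_{j,2}\le2S$.

**Step 3: Extrapolating to infinity.** Both errors have norm at most $\eta$ for $m=0,\dots,N$. Apply Lemma 2(a) with $B=2S$ to each of them. This gives
$$1\le\|z\|\le\|Vz\|+\|Vz-z\|\le2\eta\cosh\left(\pi K\sqrt{\frac{K+2S}{N-K}}\right).$$

If $\eta\le1/4$, the hyperbolic cosine is at least $2$. Since $\pi^2/(\operatorname{arcosh}2)^2<6$, we obtain
$$N\le K+6K^2(K+2S)\le7K^3+14K^2S .$$
When $14K^3\le N$, it follows that $S\ge N/(28K^2)$. ∎

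## B Proof of Theorem 2

**Step 1: Choosing the row type.** If $\|Ve_4\|\ge1/2$, choose the non-trigger rows. Otherwise $\|Ve_4-e_4\|\ge1/2$, and we choose the trigger row.

Fix a row $i\le L/(8K^3)$ of the chosen type. Put $\delta=48\eta$ and $\varepsilon=4iK^2/L<1$. Let $X$ list the ordinary tokens at positions at most $i$. If $X$ is empty, there is nothing to prove.

With probability at least $1-i\delta$, every token of $X$ has its fourth coordinate in $[-1+\delta,1-\delta]$. Fix such an input. Suppose for contradiction that every head gives $X$ total weight at least $\varepsilon$ in row $i$.

**Step 2: Two translated blocks.** Form the concatenated lists
$$X_-=(X-\delta e_4,\ X),\qquad X_+=(X,\ X+\delta e_4).$$
Both consist of valid ordinary tokens, both contain $X$, and $X_+=X_-+\delta e_4$. Their common length $\ell$ is at most $2i-2$.

Consider the following prefix: `BOS`, then $m$ copies of $X_\pm$, then $x^{(j)}$ if $j\le i$, and then $x^{(i)}$ if $i\ne j$. It ends in $x^{(i)}$. It extends to an input in the support whenever $0\le m\le N:=\lfloor(L-3)/\ell\rfloor$.

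Apply (1) with query $x^{(i)}$, taking $F$ to be the tokens outside the repeated block. In the normalization of the original row $i$, the list $F$ has weight at most $1$ and $X_\pm$ has weight at least $\varepsilon$. Hence $b_h^\pm\le1/\varepsilon$.

If $i\ne j$, the target is zero. If $i=j$, it is
$$\mu^\pm+(x^{(j)}-\mu^\pm)\frac{1/\ell}{m+1/\ell},$$
where $\mu^\pm$ is the unweighted mean of $X_\pm$. In both cases the errors $r^\pm(m)$ satisfy the hypotheses of Lemma 2, with at most $K$ terms and $B=1/\varepsilon$.

**Step 3: Both limits are small.** Since $L\ge3i$, we have $N\ge L/(2i)-1$. Using $K\ge2$ and $L\ge8iK^3$,
$$N-K-K^3\ge\frac L{2i}-2K^3\ge\frac L{4i}=\frac{K^2}\varepsilon .$$
Thus $K^2(K+B)\le N-K$. Lemma 2(a) gives $\|r^\pm_\infty\|\le\eta\cosh\pi<12\eta$.

**Step 4: The limits are far apart.** Translating a block adds the same number to all its scores in a given head. The relative weights inside the block are unchanged, so $\mu_h^+=\mu_h^-+\delta e_4$. Also $\mu^+=\mu^-+\delta e_4$.

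It follows that $r^+_\infty-r^-_\infty$ equals $\delta Ve_4$ in a non-trigger row and $\delta(Ve_4-e_4)$ in the trigger row. By Step 1 its norm is at least $\delta/2=24\eta$. This contradicts Step 3. ∎

## C Proof of Theorem 3

Put $N=L-2$ and $S=S(f,\mathbf x)$. The claim is immediate if $N\le K+4S$, so assume otherwise.

The coefficient vectors in (2) have total norm at most $2\rho W$. Those in (3) have total norm at most $2\rho W+2\rho$. Apply Lemma 2(b) with $B=2S$ and $\eta=1/4$ to both:
$$1\le\|Vz\|+\|Vz-z\|\le\frac12\cosh\left(\pi K\sqrt{\frac{K+6S}{N-K-4S}}\right)+2^{-K-1}(4\rho W+2\rho).$$
The last term is at most $1/4$ by the choice of $K$, so the hyperbolic cosine is at least $3/2$. Since $\pi^2/(\operatorname{arcosh}\frac32)^2<11$,
$$N\le K+4S+11K^2(K+6S)\le12K^2(K+6S).\qquad∎$$

## D Proofs of Theorem 4 and Corollary 1

**Step 1: Reduction to a scalar problem.** Take $H$ distinct numbers $b_h\in[1,B]$ and let $Q(\ell)=\prod_h(\ell+b_h)$. Let $E$ be a monic polynomial of degree $H$ with $E(0)=Q(0)$. Lemma 3, with $R=Q-E$ and $\kappa=2$, gives a $B$-flat layer with $H$ heads and
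$$\mathcal L(f)\le\rho\max_{\ell=1,\dots,L-1}|E(\ell)/Q(\ell)|.$$

For $H=L$, take $E(\ell)=(\ell+a)\prod_{k=1}^{L-1}(\ell-k)$, with $a$ chosen so that $E(0)=Q(0)$. This gives zero loss.

For $H=2M+1$, choose distinct numbers
$$b_0,\dots,b_M\in[1,\min(2,B)],\qquad b_{M+1},\dots,b_{2M}\in[\max(1,B/2),B].$$

**Step 2: A factor for early positions.** Let
$$Z(\ell)=\frac{\prod_{k=1}^M(\ell-k)}{\prod_{h=0}^M(\ell+b_h)} .$$
It vanishes at $\ell=1,\dots,M$ and satisfies $0\le\ell Z(\ell)\le1$ for $\ell>M$. Also $|1/Z(0)|\le2^{M+1}/M!$.

**Step 3: A factor for late positions.** Put $\tau=\sqrt{(M+B/2)/(L+B/2)}<1$. Let $\chi$ be the decreasing affine map from $[\frac1{L+B/2},\frac1{M+B/2}]$ onto $[-1,1]$. Then $\chi(0)=(1+\tau^2)/(1-\tau^2)$, so the Chebyshev polynomial $T_M$ satisfies
$$T_M(\chi(0))=\cosh(2M\operatorname{artanh}\tau)\ge\tfrac12e^{2M\tau}.$$
Define
$$P(\ell)=(\ell+B/2)^M\,\frac{T_M\big(\chi(\frac1{\ell+B/2})\big)}{T_M(\chi(0))},\qquad C(\ell)=\frac{P(\ell)}{\prod_{h=M+1}^{2M}(\ell+b_h)}.$$
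The polynomial $P$ is monic of degree $M$, and its roots lie in $[M,L]$. Since $b_h\ge B/2$ for $h>M$, we have $|C(\ell)|\le2e^{-2M\tau}$ on $[M,L]$.

**Step 4: Combining the factors.** Define $E$ by
$$\frac{E(\ell)}{Q(\ell)}=Z(\ell)\left(\ell\,C(\ell)+\frac1{Z(0)}\right).$$
Then $E$ is a monic polynomial of degree $2M+1$ with $E(0)=Q(0)$. It vanishes at $\ell=1,\dots,M$. For $M+1\le\ell\le L$,
$$\left|\frac{E(\ell)}{Q(\ell)}\right|\le2e^{-2M\tau}+\frac{2^{M+1}}{(M+1)!}\le2e^{-2M\tau}+15e^{-M}\le17e^{-M\tau}.$$
The second inequality uses $(2e)^k/k!<40$ for all $k$. Finally, $B\le L$ gives $\tau^2\ge(M+B)/(3L)$, which proves the loss bound.

**Step 5: The weights.** If $B\ge2$, both intervals in Step 1 have length at least $1$. We may then choose all $b_h$ to be multiples of $1/(2M+2)$, so that $|Q'(-b_h)|\ge(2M+2)^{-2M}$.

Comparing residues, the coefficients in Lemma 3 are $c_h=E(-b_h)/(b_hQ'(-b_h))$. Every linear factor in the formula for $E$ has absolute value at most $2L$ at $-b_h$, and $|1/Z(0)|\le4$. Hence $W=\sum_h|c_h|\le L^{O(M)}$. ∎

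**Proof of Corollary 1.** For the lower bound, a $B$-flat layer has $S\le B$. Put $K=H+1\le2H$. If $K\ge(L-2)/2$, then $H\ge L/8$.

Otherwise Theorem 1 applies and $L-2-K\ge L/4$. Using $\cosh x\le e^x$ for $x\ge0$ and $\log\frac1{2\eta}\ge\frac12\log\frac1\eta$, we get
$$K^2(K+2B)\ge\frac{L\log^2(1/\eta)}{16\pi^2}.$$
One of $K^3$ and $2BK^2$ is at least half the right side, which gives the lower bound.

For the upper bound, let $M$ be the least positive integer with $M^2(M+B)\ge3L\log^2(17\rho/\eta)$. We have $\log(17\rho/\eta)=O(\log\frac1\eta)$, and the last two terms of the minimum are at least $1$. So $M$ is at most a constant times each of them. Use $2M+1$ heads if $M<L$, and $L$ heads otherwise. ∎

## E Proof of Theorem 5

Choose $d\ge10$ with $d=O(\log(\rho L/\eta))$ and $L(3/5)^{d-2}+2^{1-d}\le\eta/(3\rho)$. For a trigger position $j$, write $u=1/j$ and $v=u\log(j/2)$. Both lie in $[0,1/2]$.

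**Step 1: A polynomial in $u$ and $v$.** With the coefficients of Lemma 4, set
$$P_0(u,v)=\sum_{a=3}^d\sum_{q=0}^{a-2}2^ac_{a,q}\,u^{a-2-q}v^q,\qquad P=(1+u+\dots+u^{d-1})P_0 .$$
The polynomial $P$ has no constant term. Its degree is at most $2d$ in $u$ and at most $d$ in $v$. Taking $s=\log(j/2)$ in Lemma 4, so that $e^{-s}=2u$, gives
$$0\le1-u^2P_0(u,v)\le\min\{1,\ L(3/5)^{d-2}\}.\tag{4}$$

**Step 2: The logarithm as a prefix sum.** Let $J=d^3$ and
$$\psi(w)=\sum_{r=1}^J(-1)^{r-1}\frac{w^r-w^J}r .$$
Then $\psi(0)=\psi(1)=0$, and $|\psi(w)-\log(1+w)|\le2^{1-J}$ on $[0,1/2]$. Put $\tilde v=u\sum_{k=2}^{j-1}\psi(1/k)$. Since $\sum_{k=2}^{j-1}\log(1+1/k)=\log(j/2)$, we have $|\tilde v-v|\le2^{1-J}$.

On $[-1,1]^2$ we have $|\partial_vP_0|\le d^32^d(2d)^{d^2}$. For $d\ge10$ this gives $|P_0(u,\tilde v)-P_0(u,v)|\le2^{-d}$. Combining this with (4) and $(1-u)P=(1-u^d)P_0$,
$$\big|u^2(1-u)P(u,\tilde v)-1\big|\le L(3/5)^{d-2}+2^{1-d}\le\frac\eta{3\rho}.\tag{5}$$

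**Step 3: The second layer.** Assume for now that the first layer leaves the first $n$ coordinates unchanged and writes the following features into the other $d+n$:

- For $r=1,\dots,d$, a scalar $\varphi_r^{(k)}$ equal to $\psi(1/k)^r$ at ordinary positions $k$, and to $0$ at marked positions.
- A vector $\xi^{(k)}$ equal to $u(1-u)\bar x^{(j)}$ at $k=j$, and to $0$ elsewhere.

For small real $\beta,\gamma$, consider a head with values $\xi^{(k)}$ and the following score from $i$ to $k$:
$$x^{(i)}_2\left(x_1^{(k)}\log(1+\beta)+\sum_{r=1}^d\frac{(-1)^{r-1}\gamma^r}r\varphi_r^{(k)}\right).$$
This score is bilinear in the stream, and all non-trigger rows are uniform.

In row $j$, the unnormalized weight is $1+\beta$ on `BOS`, $1$ on the trigger, and $1+\gamma\psi(1/k)+O(\gamma^{d+1})$ on an ordinary position $k$. The attention weight on the trigger is therefore
$$A_j(\beta,\gamma)=\frac u{1+\beta u+\gamma\tilde v+O(\gamma^{d+1})},$$
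where the remainder is analytic and depends only on $\gamma$ and $j$. For $q\le d$ it follows that
$$\partial_\beta^p\partial_\gamma^qA_j(0,0)=(-1)^{p+q}(p+q)!\;u^{p+1}\tilde v^{\,q}.$$
Thus $uP(u,\tilde v)$ is a linear combination of derivatives of $A_j$ at the origin, with coefficients independent of $j$. All these derivatives have positive order, because $P$ has no constant term.

Replace each derivative by its forward difference quotient with step $\delta$. This gives numbers $C_{p,q}(\delta)$, for $0\le p\le2d$ and $0\le q\le d$, that do not depend on $j$ and satisfy
$$\sum_{p,q}C_{p,q}(\delta)=0,\qquad\lim_{\delta\to0}\sum_{p,q}C_{p,q}(\delta)A_j(p\delta,q\delta)=uP(u,\tilde v).$$

Use one head for each pair $(p,q)$. It has parameters $(p\delta,q\delta)$, and its value map writes $C_{p,q}(\delta)\xi^{(k)}$ into the first $n$ coordinates. In non-trigger rows the heads cancel exactly. In the trigger row the output tends to $u^2(1-u)P(u,\tilde v)\bar x^{(j)}$ as $\delta\to0$, and all scores tend to zero.

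There are finitely many $j$. By (5), we can fix $\delta$ so that the loss is at most $2\eta/3$ and the second layer is $\sqrt B$-flat.

**Step 4: The first layer.** Let $G$ be a polynomial of degree at most $H$ with $G(0)=G(1)=0$. Then
$$G\Big(\frac1{\ell+1}\Big)=\frac{R(\ell)}{(\ell+1)^H}$$
for a polynomial $R$ with $\deg R<H$ and $R(0)=0$. Apply Lemma 3 with distinct $b_h\ge1$ tending to $1$. The output at position $i\ge2$ converges uniformly to $x_\kappa^{(i)}G(1/i)\bar x^{(i)}$, and the attention converges to uniform.

For $\xi$, take $\kappa=2$ and $G(w)=w(1-w)$, which uses two heads. For $\varphi_r$, take $\kappa=3$, $G=\psi^r$ and $H=d^4$. Compose these value maps with the functional $y\mapsto y_2+y_3$, which equals $1$ on every $\bar x^{(i)}$. The $d$ features $\varphi_r$ share the same $d^4$ heads, since only their value maps differ. Each feature is written to its own extra coordinates.

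The second layer is now fixed and continuous, and the set of inputs is compact. For $b_h$ close enough to $1$, the loss is therefore at most $\eta$ and both layers are $B$-flat. The total number of heads is $d^4+2+(2d+1)(d+1)$. ∎

## F Lemmas

**Lemma 1 (Integer extrapolation nodes).** *Let $K\ge1$ and $N$ be integers, and let $B>0$ and $a\ge0$ satisfy $N>K+a$. There are integers $N=m_0>\dots>m_K\ge a$ such that the numbers*
$$\lambda_k=\frac{(m_k+B)^K}{\prod_{l\ne k}(m_k-m_l)}$$
*satisfy*
$$\sum_{k=0}^K|\lambda_k|\le\cosh(\pi\theta),\qquad\text{where }\theta=K\sqrt{\frac{K+B+a}{N-K-a}} .$$

*Proof.* Write $y_k=m_k+B$ and $w_k=\theta^2+k^2$. Start from $m_0=N$, and let $m_{k+1}$ be the largest integer with $y_{k+1}\le y_kw_k/w_{k+1}$.

Each rounding loses less than $1$, so induction gives $y_k\ge y_0w_0/w_k-k$. By the choice of $\theta$, we have $y_0w_0/w_K=K+B+a$. Hence $y_k\ge B+a>0$ for all $k\le K$. In particular, the nodes are strictly decreasing and at least $a$.

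For $l>k$ we have $y_l/y_k\le w_k/w_l<1$. For $l<k$ we have $y_l/y_k\ge w_k/w_l>1$. Therefore
$$|\lambda_k|=\prod_{l\ne k}\frac1{|1-y_l/y_k|}\le\prod_{l\ne k}\frac1{|1-w_k/w_l|}=\prod_{l\ne k}\frac{\theta^2+l^2}{|l^2-k^2|}.$$

Let $D=\prod_{l=1}^K(1+\theta^2/l^2)$. Euler's product gives $D\le\sinh(\pi\theta)/(\pi\theta)$. The bound above gives $|\lambda_0|\le D$. For $k\ge1$,
$$\prod_{0\le l\le K,\ l\ne k}|l^2-k^2|=\tfrac12(K-k)!\,(K+k)!\ge\tfrac12(K!)^2,$$
so $|\lambda_k|\le2D\theta^2/(\theta^2+k^2)$. Sum over $k$ and use the identity
$$1+\sum_{k\ge1}\frac{2\theta^2}{\theta^2+k^2}=\pi\theta\coth(\pi\theta).\qquad∎$$

**Lemma 2 (Extrapolation to infinite context).** *Let*
$$r(m)=r_\infty+\sum_{h=1}^Jv_h\frac{b_h}{m+b_h},\qquad r_\infty,v_h\in\mathbb R^n,\quad0<b_h\le B,$$
*and suppose that $\|r(m)\|\le\eta$ for $m=0,\dots,N$. Let $K\ge1$ be an integer.*

*(a) If $J\le K<N$, then*
$$\|r_\infty\|\le\eta\cosh\left(\pi K\sqrt{\frac{K+B}{N-K}}\right).$$

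*(b) If $N>K+2B$, then for any $J$,*
$$\|r_\infty\|\le\eta\cosh\left(\pi K\sqrt{\frac{K+3B}{N-K-2B}}\right)+2^{-K-1}\sum_h\|v_h\|.$$

*Proof.* We use the divided difference
$$[g]=\sum_{k=0}^K\frac{g(m_k)}{\prod_{l\ne k}(m_k-m_l)}.$$
For a polynomial of degree at most $K$, it equals the coefficient of $m^K$. Also $[1/(m+b)]=(-1)^K/\prod_k(m_k+b)$.

(a) Add zero terms so that $J=K$, and take the nodes of Lemma 1 with $a=0$. Let $Q(m)=\prod_h(m+b_h)$. Then $Qr$ is a polynomial of degree at most $K$ whose coefficient of $m^K$ is $r_\infty$. Since $0<Q(m_k)\le(m_k+B)^K$,
$$\|r_\infty\|=\|[Qr]\|\le\eta\sum_k|\lambda_k| .$$

(b) Take the nodes of Lemma 1 with $a=2B$. We have $\sum_k\lambda_k=[(m+B)^K]=1$. For $0<b\le B$, the function $(m+B)^K/(m+b)$ differs from $(B-b)^K/(m+b)$ by a polynomial of degree $K-1$. Hence
$$\left|\sum_k\lambda_k\frac b{m_k+b}\right|=\frac{b(B-b)^K}{\prod_k(m_k+b)}\le2^{-K-1}.$$
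So $\sum_k\lambda_kr(m_k)$ is within $2^{-K-1}\sum_h\|v_h\|$ of $r_\infty$. Its norm is at most $\eta\sum_k|\lambda_k|$. ∎

**Lemma 3 (Gated rational multipliers).** *Let $b_1,\dots,b_H\in[1,B]$ be distinct and let $Q(\ell)=\prod_h(\ell+b_h)$. Let $R$ be a polynomial with $\deg R<H$ and $R(0)=0$, and let $\kappa\in\{2,3\}$. There is a $B$-flat layer with $H$ heads whose output is zero at position $1$ and*
$$x_\kappa^{(i)}\,\frac{R(i-1)}{Q(i-1)}\,\bar x^{(i)}$$
*at every position $i\ge2$.*

*Proof.* The function $R(\ell)/(\ell Q(\ell))$ has at most simple poles, located at the points $-b_h$. It is $O(\ell^{-2})$ at infinity. It therefore equals $\sum_hc_h/(\ell+b_h)$ with $\sum_hc_h=0$.

Take $V_h=c_h\Pi$ and $s_h(x,x')=x_\kappa x'_1\log b_h$. If $x^{(i)}_\kappa=0$, all heads are uniform in row $i$ and their outputs cancel.

If $x^{(i)}_\kappa=1$, head $h$ gives `BOS` unnormalized weight $b_h$ and every other token weight $1$. With $\ell=i-1$, the output is
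$$\sum_hc_h\frac\ell{\ell+b_h}\,\bar x^{(i)}=\frac{R(\ell)}{Q(\ell)}\,\bar x^{(i)}.\qquad∎$$

**Lemma 4 (Müntz approximation with repeated exponents).** *For $d\ge3$ there are real numbers $c_{a,q}$ with $|c_{a,q}|\le(2d)^{d^2}$ such that, for all $s\ge0$,*
$$0\le1-\sum_{a=3}^d\sum_{q=0}^{a-2}c_{a,q}\,s^qe^{-as}\le\min\{1,\ e^s(3/5)^{d-2}\}.$$

*Proof.* Let $Y$ be a sum of independent exponential random variables, with $a-1$ variables of rate $a$ for each $a=3,\dots,d$. The function $s\mapsto\mathbb P(Y\le s)$ has Laplace transform
$$\frac1\zeta\prod_{a=3}^d\Big(\frac a{\zeta+a}\Big)^{a-1}.$$
Expanding in partial fractions shows that $\mathbb P(Y\le s)$ has the form of the middle expression in the lemma. Here $-q!\,c_{a,q}$ is the coefficient of $(\zeta+a)^{-q-1}$.

On the circle $|\zeta+a|=1/2$, the transform is bounded by $(2d)^{d^2}$. Cauchy's estimate gives the bound on $c_{a,q}$.

Finally, Markov's inequality and $(1+1/a)^{a-1}\ge2-1/a\ge5/3$ give
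$$\mathbb P(Y\le s)\le e^s\,\mathbb Ee^{-Y}=e^s\prod_{a=3}^d\Big(\frac a{a+1}\Big)^{a-1}\le e^s(3/5)^{d-2}.\qquad∎$$

## G Related Work

**Necessity of sinks.** The task is due to Ran-Milo (2026), as is the idea of using the worst-case loss to transplant tokens into other inputs. His single-layer theorem and that of Súkeník et al. (2026) locate the sink of one head on `BOS` in the non-trigger rows. Section 3.4 shows why this location cannot be prescribed for several heads.

**Long and repetitive contexts.** Veličković et al. (2024) show that softmax attention with bounded scores disperses as the context grows. Barbero et al. (2024) show that representations of long, nearly identical sequences collapse. Our lower bounds start from the same phenomenon and determine how long cancellation between unbounded weights can postpone it.

**Rational functions and head counts.** Hsu (2026) and Rajaraman et al. (2026) clear softmax denominators to bound the number of heads needed for parity. The latter also construct heads by partial fractions, as we do in Lemma 3. Opazo (2026) clears denominators to force some head to prefer one key over another. Our task needs only one head, so degree alone is no obstruction. The obstruction comes from the location of the poles, which the sink strength controls.

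**Polynomials sampled at reciprocals of integers.** The cubic relation between degree and range for polynomials bounded at $1,\frac12,\frac13,\dots$ is known. It appears in Zhandry's (2012) analysis of small-range distributions, and Chen et al. (2024) prove an optimal interpolation inequality for such samples. Lemma 1 is an explicit version that allows a shift by $B$. Its quadratically spaced nodes follow Špalek (2008). Rounding extrapolation nodes to integers also appears in Low et al. (2019).

**Position from causal attention.** Kazemnejad et al. (2023) recover the feature $1/i$ from uniform attention to `BOS`. Theorem 5 obtains a logarithm from a second round of attention. Lemma 4 is a probabilistic form of von Golitschek's (1983) proof of Müntz's theorem.
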